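# A short proof of the iteration bounds for a parametrized kernel function in monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhadid and Merahi analysed a primal-dual interior-point algorithm for monotone linear complementarity problems, based on a kernel function with parameters $q>1$ and $\beta$. For fixed $\beta\in(0,1)$ and a strictly feasible, well-centered starting point with barrier parameter $1$, they obtained the bound $\mathbf O\big(qn^{\frac{q+1}{2q}}\log\frac n\epsilon\big)$ for large updates and $\mathbf O\big(q^2\sqrt n\log\frac n\epsilon\big)$ for small updates. We give a short, self-contained proof of these bounds for the same algorithm and default step size, valid for $0\le\beta<1$ and with a smaller explicit constant. It needs no inverse functions, no extremal problem and no optimization of the step size.

*2020 Mathematics Subject Classification.* 90C33, 90C51.

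*Keywords.* Linear complementarity, kernel function, interior-point methods, complexity bound.

## 1. Introduction

Monotone linear complementarity problems (LCPs) contain the optimality conditions of linear optimization (LO) and of convex quadratic optimization. Interior-point methods solve them in polynomial time [7]. In a kernel-based method, a single univariate function determines both the search direction and the measure of distance to the central path.

In 2001, Peng, Roos and Terlaky [10] used a kernel with a power barrier to obtain the bound $\mathbf O(\sqrt n\log n\log\frac n\epsilon)$ for a large-update method in LO. Their general theory of self-regular kernels appears in [11]. In 2004, Bai, El Ghami and Roos [2] gave a scheme of analysis for the class of eligible kernels, which has become the standard one. Amini and Peyghami [1] gave a simplified analysis for one family of kernels in LO. Extensions to LCPs are due to Bai, Lesaja and Roos [3], El Ghami and Steihaug [6], and Lesaja and Roos [8].

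In 2018, Bouafia, Benterki and Yassine [5] averaged the logarithmic and power barriers. In 2024, Benhadid and Merahi [4] took an arbitrary convex combination of the two:

$$
\psi(t)=\frac{t^2-1}{2}-\beta\log t+(1-\beta)\frac{t^{1-q}-1}{q-1},\qquad t>0. \tag{1}
$$

They derived the bounds quoted in the abstract by the scheme of [2], from which they import the growth estimate for the barrier function and the step size lemmas.

The aim of this paper is to prove their result without that scheme. Let $q>1$ and $0\le\beta<1$, and start from a strictly feasible point whose barrier value at $\mu^0$ is at most the threshold $\tau\ge1$. Theorem 6.2 shows that, for $0<\epsilon<n\mu^0$, the algorithm takes at most

$$
\frac{80\,q}{(1-\beta)^2}\,L^{\frac{q+1}{2q}}\left\lceil\frac1\theta\log\frac{n\mu^0}{\epsilon}\right\rceil
$$

steps. Here $\theta$ is the update parameter and $L$ is the smaller of the two quantities $L_1,L_2$ of [4], recalled in Lemma 4.1. This is the explicit estimate (30) of [4], with $80$ in place of $72\sqrt2$ and with $\mu^0$ and the rounding displayed.

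Two observations make the proof short. First, after an update of $\mu$, each coordinate can be compared with an explicit larger number by convexity alone. Second, the default step never leaves a half-line on which $\psi''$ is at most the reciprocal of the step size, so Taylor's formula gives the decrease directly. The second observation is a one-dimensional form of the descent lemma under generalized smoothness of Li, Qian, Tian, Rakhlin and Jadbabaie [9, Lemma 3.3 and Remark 3.4]. No result from the literature is used without proof.

Section 2 describes the algorithm, and Section 3 collects three inequalities for $\psi$. Sections 4 and 5 treat an update of $\mu$ and an inner iteration, respectively. Section 6 derives the iteration bounds. Section 7 compares the proof with earlier ones, and Section 8 concludes.

Throughout, $e$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. Products, quotients, roots and inequalities of vectors are componentwise.

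## 2. Preliminaries

Let $b\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $z^TMz\ge0$ for all $z\in\mathbb R^n$. The monotone LCP asks for $x,s\in\mathbb R^n$ with

$$
s=Mx+b,\qquad xs=0,\qquad x,s\ge0 .
$$

A pair $(x,s)$ is *strictly feasible* if $s=Mx+b$ and $x,s>0$. Fix $q>1$ and $0\le\beta<1$. For a strictly feasible pair and $\mu>0$, put

$$
v=\sqrt{\frac{xs}{\mu}},\qquad \Phi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Phi(v)\| .
$$

The proximity measure $\delta$ of [4] equals $\sigma/2$. The search direction solves

$$
\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\,\nabla\Phi(v). \tag{2}
$$

This system has a unique solution, because $\operatorname{diag}(s/x)+M$ has a positive definite quadratic form.

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x^Td_s=\Delta x^TM\Delta x/\mu\ge0$. Together with (2), this gives

$$
d_x+d_s=-\nabla\Phi(v),\qquad \|d_x\|^2+\|d_s\|^2\le\sigma^2 . \tag{3}
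$$

A step of size $\alpha$ preserves the equation $s=Mx+b$ and leads to

$$
x_+=x+\alpha\Delta x=\frac xv(v+\alpha d_x),\qquad s_+=s+\alpha\Delta s=\frac sv(v+\alpha d_s). \tag{4}
$$

The default step size of [4, (28)] is

$$
\widetilde\alpha=\left(1+\big[\beta+(1-\beta)q\big]\Big(\frac{2\sigma+1}{1-\beta}\Big)^{\frac{q+1}{q}}\right)^{-1}. \tag{5}
$$

It is undefined at $\beta=1$, which is why that value is excluded.

> **Primal-dual algorithm for LCP**
>
> **Input:** $\tau\ge1$, $\theta\in(0,1)$, $\epsilon>0$, and a strictly feasible pair $(x^0,s^0)$ with $\mu^0>0$ such that $\Phi\big(\sqrt{x^0s^0/\mu^0}\big)\le\tau$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $n\mu\ge\epsilon$, perform an *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$ and recompute $v$.
> 2. While $\Phi(v)>\tau$, perform an *inner iteration*: solve (2), take the step (4) with $\alpha=\widetilde\alpha$, and recompute $v$.

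## 3. The Kernel Function and Its Properties

Differentiating (1) gives

$$
\psi'(t)=t-\beta t^{-1}-(1-\beta)t^{-q},\qquad \psi''(t)=1+\beta t^{-2}+(1-\beta)q\,t^{-q-1}.
$$

Thus $\psi(1)=\psi'(1)=0$, and $\psi''$ is decreasing and greater than $1$. The following inequalities are standard [2, 11].

**Lemma 3.1.** *The function $\psi$ satisfies*

$$
(t-1)^2\le2\psi(t)\le\psi'(t)^2\qquad(t>0), \tag{6}
$$

$$
2\psi(t)\le\min\{t^2-1,\ (q+1)(t-1)^2\}\qquad(t\ge1), \tag{7}
$$

$$
2\psi(\sqrt{t_1t_2})\le\psi(t_1)+\psi(t_2)\qquad(t_1,t_2>0). \tag{8}
$$

*Proof.* Since $\psi''\ge1$, Taylor's formula at $1$ gives the first inequality in (6). Taylor's formula at $t$, evaluated at $1$, gives

$$
2\psi(t)\le2\psi'(t)(t-1)-(t-1)^2\le\psi'(t)^2 .
$$

For (7), integrate the bounds $\psi'(t)\le t$ and $\psi''(t)\le q+1$, which hold for $t\ge1$. For (8), apply the arithmetic-geometric mean inequality to the terms $t^2$ and $t^{1-q}$ of (1); the remaining terms give equality. □

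## 4. Growth of the Barrier Function

An update of $\mu$ replaces $v$ by $v/\sqrt{1-\theta}$. The next lemma bounds its effect for large and small updates at once.

**Lemma 4.1.** *If $\Phi(v)\le\tau$, then $\Phi\big(v/\sqrt{1-\theta}\big)\le L:=\min\{L_1,L_2\}$, where*

$$
L_1=\frac{\theta n+2\tau+2\sqrt{2\tau n}}{2(1-\theta)},\qquad L_2=\frac{q+1}{2(1-\theta)}\big(\theta\sqrt n+\sqrt{2\tau}\big)^2 .
$$

*Proof.* Put $\lambda=1/\sqrt{1-\theta}$, $w_i=\sqrt{2\psi(v_i)}$ and $u=\lambda(e+w)$. Then $\|w\|\le\sqrt{2\tau}$ and $u\ge e+w$. By (6),

$$
v_i\le\lambda v_i\le u_i\qquad\text{and}\qquad 2\psi(v_i)=w_i^2\le(u_i-1)^2\le2\psi(u_i).
$$

So the convex function $\psi$ attains its maximum over $[v_i,u_i]$ at $u_i$, and hence $\psi(\lambda v_i)\le\psi(u_i)$. Summing over $i$ and using (7),

$$
2\Phi(\lambda v)\le\min\{\|u\|^2-n,\ (q+1)\|u-e\|^2\}.
$$

Since $\lambda-1\le\lambda\theta$, the triangle inequality gives

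$$
\|u\|\le\lambda(\sqrt n+\sqrt{2\tau}),\qquad \|u-e\|\le\lambda(\theta\sqrt n+\sqrt{2\tau}).
$$

These two bounds yield $L_1$ and $L_2$, respectively. □

## 5. Analysis of the Algorithm

### 5.1. The default step size

The only property of the step size that we need concerns a single coordinate.

**Lemma 5.1.** *Let $\sigma>0$ and let $\widetilde\alpha$ be given by (5). If $t>0$, $|\psi'(t)|\le\sigma$ and $|h|\le\sigma$, then $t+\widetilde\alpha h>0$ and*

$$
\psi(t+\widetilde\alpha h)\le\psi(t)+\widetilde\alpha\,\psi'(t)h+\tfrac12\widetilde\alpha h^2 .
$$

*Proof.* Let $r=\big(\frac{1-\beta}{2\sigma+1}\big)^{1/q}\in(0,1)$. Then

$$
\psi'(r)\le1-(1-\beta)r^{-q}=-2\sigma,\qquad \psi''(r)\le1+\big[\beta+(1-\beta)q\big]r^{-q-1}=1/\widetilde\alpha .
$$

In particular, $\psi''\le1/\widetilde\alpha$ on $[r,\infty)$. Since $\psi'(t)\ge-\sigma>\psi'(r)$, we have $t>r$, and the mean value theorem gives

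$$
\sigma\le\psi'(t)-\psi'(r)\le(t-r)/\widetilde\alpha .
$$

Therefore $t+\widetilde\alpha h\ge t-\widetilde\alpha\sigma\ge r$. The segment from $t$ to $t+\widetilde\alpha h$ thus lies in $[r,\infty)$, and Taylor's formula finishes the proof. □

### 5.2. Decrease during an inner iteration

Put

$$
\gamma=\frac{q+1}{2q}\in\Big(\frac12,1\Big),\qquad \kappa=\frac{(1-\beta)^2}{40q}.
$$

**Theorem 5.2.** *Let $(x,s)$ be strictly feasible with $\Phi(v)\ge1$. Then the default step gives a strictly feasible pair $(x_+,s_+)$, and $v_+=\sqrt{x_+s_+/\mu}$ satisfies*

$$
\Phi(v_+)\le\Phi(v)-\kappa\,\Phi(v)^{1-\gamma}.
$$

*Proof.* By (6), $\sigma^2\ge\Phi(v)\ge1$. By (3), all entries of $\nabla\Phi(v)$, $d_x$ and $d_s$ have absolute value at most $\sigma$. Lemma 5.1 therefore applies to each coordinate of $v+\widetilde\alpha d_x$ and of $v+\widetilde\alpha d_s$. By (4), we get $x_+,s_+>0$ and $v_+=\sqrt{(v+\widetilde\alpha d_x)(v+\widetilde\alpha d_s)}$. Using (8), Lemma 5.1 and (3) in turn,

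$$
\begin{aligned}
\Phi(v_+)&\le\tfrac12\Phi(v+\widetilde\alpha d_x)+\tfrac12\Phi(v+\widetilde\alpha d_s)\\
&\le\Phi(v)+\tfrac12\widetilde\alpha\,\nabla\Phi(v)^T(d_x+d_s)+\tfrac14\widetilde\alpha\big(\|d_x\|^2+\|d_s\|^2\big)\\
&\le\Phi(v)-\tfrac14\widetilde\alpha\sigma^2 .
\end{aligned}
$$

Since $\sigma\ge1$ and $2\gamma<2$, formula (5) gives

$$
\frac1{\widetilde\alpha}\le1+q\Big(\frac{3\sigma}{1-\beta}\Big)^{2\gamma}\le\frac{10\,q\,\sigma^{2\gamma}}{(1-\beta)^2}.
$$

Hence $\frac14\widetilde\alpha\sigma^2\ge\kappa\,\sigma^{2(1-\gamma)}\ge\kappa\,\Phi(v)^{1-\gamma}$. □

## 6. Iteration Complexity

### 6.1. Inner iteration bound

The following counting argument is that of [11, Lemma 1.3.2].

**Lemma 6.1.** *If $\Phi(v)=\Phi_0$ just after an update of $\mu$, then at most $80q(1-\beta)^{-2}\,\Phi_0^{\gamma}$ inner iterations follow before $\Phi(v)\le\tau$.*

*Proof.* An inner iteration is performed only if $\Phi(v)>\tau\ge1$. By the concavity of $y\mapsto y^\gamma$ and Theorem 5.2,

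$$
\Phi(v_+)^\gamma\le\Phi(v)^\gamma+\gamma\,\Phi(v)^{\gamma-1}\big(\Phi(v_+)-\Phi(v)\big)\le\Phi(v)^\gamma-\gamma\kappa .
$$

As $\Phi\ge0$, there are at most $\Phi_0^\gamma/(\gamma\kappa)\le2\Phi_0^\gamma/\kappa$ such iterations. □

### 6.2. Total iteration bound

**Theorem 6.2.** *Let the LCP be monotone, and let $q>1$, $0\le\beta<1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n\mu^0$. Suppose that $(x^0,s^0)$ is strictly feasible and $\Phi\big(\sqrt{x^0s^0/\mu^0}\big)\le\tau$. Then the algorithm stops after at most*

$$
\frac{80\,q}{(1-\beta)^2}\,\min\{L_1,L_2\}^{\frac{q+1}{2q}}\left\lceil\frac1\theta\log\frac{n\mu^0}{\epsilon}\right\rceil \tag{9}
$$

*inner iterations. Its output is strictly feasible and satisfies $x^Ts<\big(1+\sqrt{2\tau/n}\big)^2\epsilon$.*

*Proof.* Each outer iteration begins with $\Phi(v)\le\tau$. By Lemmas 4.1 and 6.1, it contains at most $80q(1-\beta)^{-2}L^\gamma$ inner iterations. After $k\ge1$ outer iterations,

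$$
n\mu=n\mu^0(1-\theta)^k<n\mu^0\exp(-k\theta),
$$

so the algorithm stops as soon as $k\ge\theta^{-1}\log(n\mu^0/\epsilon)$, if not earlier. This proves (9).

Strict feasibility is maintained by Theorem 5.2. At termination, $n\mu<\epsilon$ and, by (6), $\|v-e\|\le\sqrt{2\tau}$. Hence $x^Ts=\mu\|v\|^2\le\mu(\sqrt n+\sqrt{2\tau})^2$, which gives the last claim. □

**Corollary 6.3.** *Under the assumptions of Theorem 6.2, let $\mu^0=1$ and $\epsilon\le n/2$, and let $\theta$ be bounded away from $1$. Then the following bounds hold, with implied constants independent of $n$, $q$, $\beta$ and $\epsilon$.*

*(a) For large updates, that is, $\tau=\mathbf O(n)$ and $\theta=\Theta(1)$, the number of iterations is*

$$
\mathbf O\Big((1-\beta)^{-2}\,q\,n^{\frac{q+1}{2q}}\log\frac n\epsilon\Big).
$$

*For $n\ge8$ and $q=\frac12\log n$, this is $\mathbf O\big((1-\beta)^{-2}\sqrt n\log n\log\frac n\epsilon\big)$.*

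*(b) For small updates, that is, $\tau=\mathbf O(1)$ and $\theta=\Theta(1/\sqrt n)$, the number of iterations is*

$$
\mathbf O\Big((1-\beta)^{-2}\,q^{3/2}\sqrt n\log\frac n\epsilon\Big),
$$

*and in particular $\mathbf O\big((1-\beta)^{-2}q^2\sqrt n\log\frac n\epsilon\big)$.*

*Proof.* In case (a), $L_1=\mathbf O(n)$, and $n^{1/(2q)}=\exp(1)$ when $q=\frac12\log n$. In case (b), $L_2=\mathbf O(q)$, and $q^\gamma=\sqrt{q\cdot q^{1/q}}\le\sqrt{2q}$. Substitute these estimates in (9). □

For fixed $\beta$, Corollary 6.3 contains all the bounds of [4]. The exponent $3/2$ in (b) is not stated there, although it also follows from estimate (30) of that paper.

**Remark 6.4.** If the starting point is strictly feasible but its barrier value exceeds $\tau$, only the first outer iteration is affected. Lemma 6.1 still bounds its length, with $\Phi_0=\Phi\big(\sqrt{x^0s^0/((1-\theta)\mu^0)}\big)$. This adds to (9) a term independent of $\epsilon$.

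## 7. Comparison with Earlier Proofs

The proof in [4] relies on the scheme of [2], which also underlies the LCP analyses [6, 8]. That scheme has two substantial parts, and both are avoided here.

**The update of $\mu$.** The standard argument proves

$$
\Phi(\lambda v)\le n\,\psi\big(\lambda\,\varrho(\Phi(v)/n)\big)\qquad(\lambda\ge1),
$$

where $\varrho$ is the inverse of $\psi$ on $[1,\infty)$. To do so, it maximizes $\Phi(\lambda v)$ over a level set of $\Phi$ and examines the optimality conditions. This step uses the eligibility conditions $t\psi''-\psi'>0$ and $\psi'''<0$, and $\varrho$ must then be estimated (see [4, Lemmas 4.1, 4.3–4.5]).

Lemma 4.1 reaches the same $L_1$ and $L_2$ without locating the maximizer. Its comparison $\psi(\lambda v_i)\le\psi(u_i)$ needs only $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$.

**The step size.** The standard argument majorizes the change in $\Phi$ by a convex function of $\alpha$, and bounds the second derivative of that function through the smallest coordinate of $v$. Integration gives an implicit condition on $\alpha$, whose worst case is solved using the inverse $\rho$ of $-\psi'/2$. Further lemmas bound the resulting step from below, estimate $\rho$, and turn the step size into a decrease (see [4, Lemmas 4.3, 5.2, 5.3, 5.5]).

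Lemma 5.1 replaces this chain by one application of the mean value theorem and one of Taylor's formula. Moreover, the lemmas quoted in [4] were proved in [2] for LO, where $d_x^Td_s=0$. The proof above uses only $d_x^Td_s\ge0$, so no transfer from LO to LCP is required.

**What is retained.** The use of (8) to separate the primal and dual steps goes back to Peng, Roos and Terlaky [10, 11], as does the count in Lemma 6.1. The bound $\|v\|\le\sqrt n+\sqrt{2\Phi(v)}$ is also standard. The number $r$ in Lemma 5.1 is the lower estimate for $\rho(2\delta)$ in [4]. Bounding the curvature near a point by the size of the gradient there is the principle used in [9] for gradient methods.

## 8. Conclusion

For monotone LCPs with a strictly feasible, well-centered start, and for all $q>1$ and $0\le\beta<1$, we have proved the large-update and small-update bounds of Benhadid and Merahi with their default step size. The explicit constant drops from $72\sqrt2$ to $80$. Beyond the elementary inequalities (6)–(8), the proof consists of a coordinatewise comparison for the update of $\mu$, a scalar Taylor estimate for the inner step, and the usual count of iterations.

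## References

[1] K. Amini, M. R. Peyghami, *An interior point method for linear programming based on a class of kernel functions*, Bull. Austral. Math. Soc. **71** (2005), 139–153.

[2] Y. Q. Bai, M. El Ghami, C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004), 101–128.

[3] Y. Q. Bai, G. Lesaja, C. Roos, *A new class of polynomial interior-point algorithms for $P_*(\kappa)$-linear complementarity problems*, Pac. J. Optim. **4** (2008), 19–41.

[4] A. Benhadid, F. Merahi, *New kernel function with parametrized default step size for linear complementarity problem*, Filomat **38** (2024), no. 26, 9111–9125.

[5] M. Bouafia, D. Benterki, A. Yassine, *An efficient parameterized logarithmic kernel function for linear optimization*, Optim. Lett. **12** (2018), 1079–1097.

[6] M. El Ghami, T. Steihaug, *Kernel-function based primal-dual algorithms for $P_*(\kappa)$ linear complementarity problems*, RAIRO Oper. Res. **44** (2010), 185–205.

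[7] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin, 1991.

[8] G. Lesaja, C. Roos, *Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems*, SIAM J. Optim. **20** (2010), 3014–3039.

[9] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie, *Convex and non-convex optimization under generalized smoothness*, arXiv:2306.01264, 2023.

[10] J. Peng, C. Roos, T. Terlaky, *A new and efficient large-update interior-point method for linear optimization*, J. Comput. Technol. **6** (2001), 61–80.

[11] J. Peng, C. Roos, T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.
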